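# Half a Time Derivative: The Limit of Score-Free Guidance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression and temporal-difference (TD) learning estimate the value function behind diffusion guidance from noised labelled data, without evaluating the base score. For Brownian noising and bounded targets, we ask when such *score-free* learners can compete with the best function in a class. Accuracy in value and gradient is not enough. For every ε, we construct two smooth functions and, in every large dimension d, a family of data laws for which one of the two is always ε-accurate in both respects. Yet every score-free learner needs $2^{d/2-O_\varepsilon(1)}$ samples to bring its worst-case guidance error below a universal constant. The missing condition is half a derivative in time. When time regularity of order s is measured by multi-step Bellman residuals, a dimension-free oracle inequality for the gradient error exists if and only if s > 1/2. The best factor has order 1/(2s−1) as s decreases to 1/2. One-step TD fails for every s < 1. A minimax TD estimator with dyadic lookaheads attains the optimal order for every data law and every totally bounded class of smooth functions, convex or not. The lower bounds concern the guidance field, not the terminal law.

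## 1 Introduction

A diffusion model can be steered toward a class or a reward by adding $\nabla\log f_t^*$ to its drift, where $f_t^*$ is the conditional mean of the target given the noisy state. The usual way to learn $f^*$ is to noise labelled examples and fit a predictor (Dhariwal & Nichol, 2021). This never calls the base model, so it is cheap. However, it fits values, while the sampler uses gradients.

Anonymous (2026) showed that bootstrapping between adjacent noise levels narrows this gap. Over a convex class $\mathcal F$, the TD solution $\bar f$ satisfies
$$\|\bar f-f^*\|_{\mathscr E}\le C\inf_{v\in\mathcal F}\|v-f^*\|_{\mathscr V^{(4)}}.$$
The energy norm on the left measures value and gradient error. The norm on the right is stronger: among other terms, it contains a full time derivative. The constant depends on the data law.

One would like the guarantee familiar from regression, with the same norm on both sides. If the class contains a function with the right values and gradients, training should find a good guidance field. We prove that no score-free method has this property uniformly in the dimension, and we identify the time regularity that restores it. Our contributions, all for Brownian noising and bounded targets, are as follows.

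- **Impossibility.** A two-element class can approximate $f^*$ arbitrarily well in the energy norm while every score-free learner has constant guidance error, unless the sample is exponential in the dimension (Theorem 2). The learner may output any vector field and use unlimited computation.
- **A multiscale TD estimator.** Slightly more than half a time derivative gives a finite-sample oracle inequality with universal constants. The class must be smooth and totally bounded, but it need not be convex, and the data law is arbitrary (Theorem 1).
- **The threshold.** On a scale of norms built from Bellman residuals, the two results determine when a finite factor exists and how it diverges (Corollary 1). Regression and one-step TD both miss this threshold (Proposition 1).

### 1.1 Related work

Our starting point is Anonymous (2026), whose energy identity we use at many time scales. Mou (2025) asks whether diffusion fine-tuning admits regression-type oracle inequalities and derives one for known dynamics. Suchkov (2026) uses the base score to penalize a weak Bellman residual, and also requires approximation of the time derivative. Chang et al. (2026) obtain rates from a gradient penalty. Sahu et al. (2026) pass from cross-entropy to guidance error under derivative bounds, at a cost that grows with the dimension. The counterexamples of Sahu et al. and Anonymous exhibit particular bad functions and do not restrict what a learner can achieve.

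Approximation factors for policy evaluation go back to Tsitsiklis & Van Roy (1997). Mou et al. (2023) and Amortila et al. (2023) prove lower bounds for value error, Duan & Wainwright (2022) analyse multi-step TD, and Mou & Zhu (2024) obtain bounded factors from ellipticity. With complete trajectories, regression already has factor one for mean squared value error. The obstruction studied here concerns gradients.

Several tools are borrowed. Half time derivatives are classical in parabolic variational theory (Kaplan, 1966). Our dyadic estimate is in the spirit of Young (1936) and Lê (2020), and selection by antisymmetric tests follows Baraud et al. (2017). The lower bound uses a simple wiretap code (Wyner, 1975). It hides information in a large state space, as in Foster et al. (2022), which is a form of the aliasing described by Sutton & Barto (2018, Section 11.6).

## 2 Problem setup

Let $(X,Q)$ have any law on $\mathbb R^d\times[0,1]$, and let $B$ be an independent Brownian motion. In reverse time $t\in[0,1]$, the noisy state and the value function are
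$$\overline X_t=X+B_{1-t},\qquad f_t^*(\overline X_t)=\mathbb E_tQ,$$
where $\mathbb E_t$ conditions on $(\overline X_r)_{r\le t}$. The process $\overline X$ is a diffusion with unit covariance whose drift is the base score. We write $\mathcal L_t$ for its generator.

We identify a function $e$ with the process $e_t(\overline X_t)$, and $\|\cdot\|$ denotes the $L^2$ norm of a random variable. The letter $C$ denotes universal constants. The gradient seminorm and the energy norm are
$$G(e)^2=\int_0^1\|\nabla e_t\|^2dt,\qquad \|e\|_{\mathscr E}^2=\|e_0\|^2+\|e_1\|^2+\int_0^1\|e_t\|^2dt+G(e)^2 .$$
For a bounded label $Y$ and $y_t=\mathbb E_tY$, the Itô isometry gives
$$G(y)\le\|Y-y_0\|,\qquad \|y\|_{\mathscr E}\le2\|Y\|. \tag{1}$$

**Time regularity.** Define the Bellman modulus at lag $h\in(0,1]$ by
$$M_h(e)^2=\frac1h\int_0^1\big\|e_t-\mathbb E_te_{(t+h)\wedge1}\big\|^2dt .$$
Since $f^*$ is a martingale, $M_h(v-f^*)=M_h(v)$. Put $h_i=2^{-i}$. For positive weights $c=(c_i)_{i\ge0}$ with $c_0=1$, set
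$$\|e\|_c^2=\|e\|_{\mathscr E}^2+\sum_{i\ge0}\frac{M_{h_i}(e)^2}{c_i},\qquad \kappa=\sum_{i\ge0}c_i. \tag{2}$$
We write $\|\cdot\|_{(s)}$ for the choice $c_i=h_i^{2s-1}$. For a function of time alone and $0<s<1$, the sum in (2) is a dyadic form of the squared fractional Sobolev seminorm of order $s$.

If $e$ is an Itô process with drift $r_t$, the triangle and Cauchy–Schwarz inequalities give
$$M_h(e)^2\le\min\Big\{\frac4h\|e\|_{\mathscr E}^2,\ h\int_0^1\|r_t\|^2dt\Big\}. \tag{3}$$
We call $c$ *admissible* if $\frac23c_i\le c_{i+1}\le c_i$ for all $i$. This covers $1/2\le s\le3/4$. For admissible weights $\sum_ih_i/c_i\le4$, so
$$\|e\|_c^2\le\|e\|_{\mathscr E}^2+4\int_0^1\|r_t\|^2dt. \tag{4}$$

**Learners.** A *score-free learner* receives a class $\mathcal F$ and $n$ independent copies of $(X,Q)$, and returns a vector field $\widehat y_t(x)$. It may be randomized, so it can simulate any number of noising trajectories. A learner that fits $\widehat f$ returns $\nabla\widehat f$.

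We measure smoothness of the class by
$$J(v)=\|v\|_\infty+\|\nabla v\|_\infty+\big\|\partial_tv-\tfrac12\operatorname{Tr}\nabla^2v\big\|_\infty ,$$
which does not involve the data law. A learner *attains the factor* $\alpha\ge0$ for $c$ if, for every $J_0$,
$$\limsup_{n\to\infty}\ \sup\Big\{\mathbb E\int_0^1\|\widehat y_t-\nabla f_t^*\|^2dt-\alpha\min_{v\in\mathcal F}\|v-f^*\|_c^2\Big\}\le0 . \tag{5}$$
The supremum runs over dimensions, data laws, and two-element classes of $C^{1,2}$ functions with $J\le J_0$. Let $\alpha^*(c)$ be the infimum of attainable factors. This is a weak demand, since it involves only two candidates and no rate.

## 3 Multiscale temporal difference guidance

We first show that the standard methods need too much regularity. We then give an estimator that needs less, and prove that its requirement cannot be lowered.

**Regression and one-step TD.** Least-squares regression minimizes $\int_0^1\|v_t-Q\|^2dt$. In undiscounted variables, the population TD solution of Anonymous (2026), with parameters $\lambda>0$ and $\beta>1/2$, is the unique $\bar f\in\mathcal F$ such that $\mathfrak B(\bar f-f^*,v-\bar f)\ge0$ for all $v\in\mathcal F$. Here
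$$\mathfrak B(e,g)=\beta\,\mathbb E[e_1g_1]-\int_0^1e^{-2\lambda(1-t)}\,\mathbb E\big[g_t\,(\partial_t+\mathcal L_t)e_t\big]dt .$$

**Proposition 1 (Limits of the standard methods).** *Let $X\sim N(0,1)$ and $Q=1/2$. Consider either regression with $s>0$, or one-step TD with fixed $\lambda,\beta$ and $0<s<1$. There are line segments $\mathcal F$ of smooth functions along which $\inf_{v\in\mathcal F}\|v-f^*\|_{(s)}\to0$, while the population solution has $G(\bar f-f^*)^2\ge1/8$.*

The proof is in Appendix C.

**Multiscale method.** Suppose $\kappa<\infty$ and fix $\Delta\in(0,1/2]$. We draw the lookahead $h$ from
$$\pi=\tfrac13\delta_\Delta+\tfrac13\delta_1+\frac1{3\kappa}\sum_{i\ge0}c_i\,\delta_{h_i}.$$
The first atom corresponds to one-step TD and the second to regression. For a data point $D=(X,Q)$, let $\mathbb E^D$ average over the noise alone, and define
$$\mathfrak b_D(u,g)=\int\frac{\pi(dh)}h\int_0^1\mathbb E^D\big[(u_t-u_{t+h})\,g_t\big]dt,\qquad u_t:=Q\ \text{ for }t>1 .$$
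Write $P$ and $P_n$ for the population and sample averages over $D$. We compare two candidates by the TD update at their midpoint:
$$\Gamma_n(u,v)=P_n\mathfrak b_D\Big(\frac{u+v}2,\,u-v\Big)=-\Gamma_n(v,u).$$
The estimator is any $\widehat f\in\mathcal F$ satisfying
$$\sup_{v\in\mathcal F}\Gamma_n(\widehat f,v)\le\inf_{u\in\mathcal F}\sup_{v\in\mathcal F}\Gamma_n(u,v)+\frac1n . \tag{6}$$
It uses only function values at noised data.

### 3.1 Statistical error over a general class

**Assumption 1 (Smooth class).** *The class $\mathcal F\subset C^{1,2}([0,1]\times\mathbb R^d)$ is totally bounded in $J$, and $J\le J_0$ on $\mathcal F$ for some $J_0\ge1$.*

Let $N_n$ be the least number of $J$-balls of radius $J_0/n$, centred in $\mathcal F$, that cover $\mathcal F$.

**Theorem 1 (Oracle inequality).** *Suppose Assumption 1 holds and $\kappa<\infty$. For every data law and $\delta\in(0,1)$, with probability at least $1-\delta$, every solution of (6) satisfies*
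$$\|\widehat f-f^*\|_{\mathscr E}^2\le C\Big\{\kappa\inf_{v\in\mathcal F}\|v-f^*\|_c^2+J_0^2\Big(\frac{\log(2N_n/\delta)}n+\Delta\Big)\Big\}.$$

See Appendix A for the proof. The dimension enters only through the class and its approximation error. The statistical term does not grow as $\Delta\to0$.

Theorem 3 of Anonymous (2026), with the discount sent to zero, turns this into a sampling guarantee. Suppose that $f^*$ and $\widehat f$ are $C^{1,2}$ and at least $m>0$, that $|\nabla\log f^*|\le G_0$, and that the guided SDE is nonexplosive and unique in law. Start it from the exact tilted initial law. The KL divergence of the target from its terminal law is then at most $\max\{1,G_0^2\}\,\|\widehat f-f^*\|_{\mathscr E}^2/(m^2\,\mathbb EQ)$.

### 3.2 A lower bound for every learner

**Theorem 2 (Impossibility at half a derivative).** *There is a universal $\eta_0>0$ with the following property. Let $c$ be admissible with $\kappa=\infty$, for example $c_i\equiv1$, and let $\varepsilon>0$. There are $d_0$ and two smooth functions $v^0,v^1$ of time and the first $d_0$ coordinates, with finite $J$, such that for every $d\ge d_0$ some finite family of data laws has these properties.*

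*(i) Under each law, $X$ has a smooth positive density on $\mathbb R^d$, $Q\in[1/4,3/4]$, and*
$$\min_{j\in\{0,1\}}\|v^j-f^*\|_{\mathscr E}\le\min_{j\in\{0,1\}}\|v^j-f^*\|_c\le\varepsilon .$$

*(ii) If $n+1\le2^{(d-d_0)/2}$, every score-free learner satisfies, under some law in the family,*
$$\mathbb E\int_0^1\|\widehat y_t-\nabla f_t^*\|^2dt\ge\eta_0 .$$

*Statement (ii) also holds with $\nabla\log f^*$ in place of $\nabla f^*$.*

See Appendix B for the proof. In the construction, the target is a visible cue minus a nuisance sign $W$, and the visible coordinates reveal $W$ just after the cue. If $W$ is new information at that moment, guidance must act on it. If other coordinates have already fixed $W$ through an unknown table, guidance must leave it alone. A learner cannot distinguish these cases until it sees a table entry twice.

In the second case, a function of the visible coordinates has almost the right gradient, and its value error is a brief bump in time. A bump of height one can have arbitrarily small $H^s$ norm exactly when $s\le1/2$.

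**Corollary 1 (The threshold).** *For admissible weights,*
$$\kappa/C-1\le\alpha^*(c)\le C\kappa ,$$
*so $\alpha^*(c)$ is finite if and only if $\sum_ic_i<\infty$. For the norms $\|\cdot\|_{(s)}$ with $s>0$, a finite factor is attainable if and only if $s>1/2$. The optimal factor has order $1/(2s-1)$ as $s\downarrow1/2$.*

**Remark 1 (Access to the score).** A learner that knows the base score can recover the Brownian motion $\overline B$ driving $\overline X$. By the Itô isometry, $\|Q-\int_0^1\nabla v_t\cdot d\overline B_t\|^2$ equals $G(v-f^*)^2$ plus a constant. Compare the covariation regressions of Tang & Xu (2024). Minimizing the sample version selects an accurate candidate in Theorem 2 from a number of samples independent of $d$. The exponential cost is therefore the price of not calling the base model.

### 3.3 Practical guidance algorithm

If $\mathcal F$ is convex, every TD fixed point, meaning $P_n\mathfrak b_D(\widehat f,v-\widehat f)\ge0$ for all $v\in\mathcal F$, solves (6); see Appendix A. The corresponding semi-gradient step is:

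1. Draw a data point, a uniform time $t$, and a lookahead $h\sim\pi$.
2. Sample $\overline X_t$, together with $\overline X_{t+h}$ if $t+h\le1$, on one noising path.
3. Move the parameters $\theta$ along $h^{-1}(f_{t+h}-f_t)\nabla_\theta f_t$, with $f_{t+h}=Q$ if $t+h>1$.

Theorem 1 concerns solutions of (6). We do not prove that this iteration converges.

## 4 Conclusion

A class can contain an accurate guidance function that no score-free method can exploit with subexponentially many samples. On the scale (2), dimension-free guarantees begin just above half a time derivative, and multiscale bootstrapping attains them.

Several limitations remain. The lower bound concerns the guidance field, and a different drift could still produce the right terminal law. Its instances are artificial and $\eta_0$ is small. The Bellman modulus also charges spatial roughness, so we do not claim that $\|\cdot\|_{(s)}$ is dominated by the $\mathscr V^{(4)}$ norm. Finally, (6) may be hard to solve for neural networks, and we report no experiments.

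## A Proof of the oracle inequality

This appendix proves Theorem 1. Extend a test function $g$ by zero outside $[0,1]$, and define
$$V_{D,h}(g)=\frac1h\int_{\mathbb R}\mathbb E^D(g_{t+h}-g_t)^2dt,\qquad V_D(g)=\int V_{D,h}(g)\,\pi(dh).$$
Put $V_h=PV_{D,h}$ and $V=PV_D$. Translation invariance gives $\int(g_t-g_{t+h})g_t\,dt=\frac12\int(g_{t+h}-g_t)^2dt$. Hence, for $g=u-v$,
$$\Gamma_n(u,v)=P_n\big[\mathfrak b_D(v,g)+\tfrac14V_D(g)\big]=P_n\big[\mathfrak b_D(u,g)-\tfrac14V_D(g)\big]. \tag{7}$$
A TD fixed point therefore has $\sup_v\Gamma_n(\widehat f,v)\le0$. It solves (6) because $\Gamma_n(u,u)=0$ for every $u$.

We use three lemmas. In each, $v$ and $g$ are $C^{1,2}$ with finite $J$.

**Lemma 1 (Continuity).** $|P\mathfrak b_D(v,g)|\le2\sqrt\kappa\,\|v-f^*\|_c\,V(g)^{1/2}$.

**Lemma 2 (Coercivity).** $\|g\|_{\mathscr E}^2\le6V(g)+8\Delta J(g)^2$.

**Lemma 3 (Pointwise bounds).** *For every $D$, we have $V_D(g)\le3J(g)^2$ and $|\mathfrak b_D(v,g)|\le C(1+J(v))V_D(g)^{1/2}$.*

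See Appendices A.1 and A.2 for the proofs. We first deduce the theorem.

Choose $v\in\mathcal F$ such that $a:=\kappa\|v-f^*\|_c^2$ is within $1/n$ of its infimum, which we may assume finite. For $g\in\mathcal F-v$, let $Z_g=\mathfrak b_D(v,g)+V_D(g)/4$. Lemma 3 gives
$$|Z_g|\le CJ_0V_D(g)^{1/2}\le CJ_0^2,\qquad PZ_g^2\le CJ_0^2V(g).$$
It also shows that $Z_g$ and $V(g)$ are $CJ_0$-Lipschitz in $J$.

Apply Bernstein's inequality on a $J_0/n$-net and take a union bound. With probability at least $1-\delta$, for all $g\in\mathcal F-v$,
$$(P-P_n)Z_g\le\tfrac18V(g)+\rho,\qquad \rho=CJ_0^2\log(2N_n/\delta)/n .$$
On this event, (7) and Lemma 1 give, for every $u=v+g\in\mathcal F$,
$$\Gamma_n(u,v)\ge\tfrac18V(g)-2\sqrt{aV(g)}-\rho\ge\tfrac1{16}V(g)-16a-\rho. \tag{8}$$
By antisymmetry, $\sup_u\Gamma_n(v,u)\le16a+\rho$. So (6) gives $\Gamma_n(\widehat f,v)\le16a+\rho+1/n$. Taking $u=\widehat f$ in (8) yields $V(\widehat f-v)\le C(a+\rho)$. Lemma 2 and the triangle inequality finish the proof. ∎

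### A.1 Proof of Lemma 1

Let $e=v-f^*$ and fix a lookahead $h$. Define the trace
$$\zeta_t=\frac1h\int_{t-h}^tg_r\,dr,\qquad \dot\zeta_t=\frac{g_t-g_{t-h}}h .$$
The martingale $f^*$, continued by $Q$ after time one, contributes nothing to $P\mathfrak b_D$. After a shift in time, the contribution of $h$ is
$$\mathbb E\int_0^1e_t\dot\zeta_t\,dt=\mathbb E[e_1\zeta_1]+\mathbb E\int_0^\infty\bar e_t\dot\zeta_t\,dt,\qquad \bar e_t=e_{t\wedge1}-e_1 .$$
The first term is at most $\|e_1\|V_h(g)^{1/2}$ in absolute value, because $\|\zeta_1\|^2\le h^{-1}\int_{1-h}^1\|g_t\|^2dt\le V_h(g)$.

For the second term, let $\mathcal A_\ell\bar e_t=\ell^{-1}\int_t^{t+\ell}\bar e_r\,dr$ and
$$\mathcal R_\ell(t)=\frac1\ell\int_t^{t+\ell}(\bar e_r-\bar e_{r+\ell})\,dr .$$
For $t\ge0$ we have $\mathcal A_1\bar e=\mathcal R_1$ and $(\mathcal A_\ell-\mathcal A_{2\ell})\bar e=\mathcal R_\ell/2$. Since $\mathcal A_\ell\bar e\to\bar e$ in $L^2(dt\otimes\mathbb P)$ as $\ell\to0$,
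$$\bar e=\mathcal R_1+\tfrac12\sum_{i\ge1}\mathcal R_{h_i}.$$
Fubini's theorem gives
$$\mathbb E\int_0^\infty\mathcal R_\ell(t)\dot\zeta_t\,dt=\frac1\ell\int_0^1\mathbb E\big[(e_r-e_{(r+\ell)\wedge1})(\zeta_r-\zeta_{r-\ell})\big]dr .$$
The increment of $\zeta$ is known at time $r$, so we may apply $\mathbb E_r$ to the other factor. Moreover, $\zeta$ is an average of translates of $g$, so $\ell^{-1}\int\|\zeta_r-\zeta_{r-\ell}\|^2dr\le V_\ell(g)$. The last display is thus at most $M_\ell(e)V_\ell(g)^{1/2}$ in absolute value.

Sum over scales and average over $h\sim\pi$:
$$|P\mathfrak b_D(v,g)|\le\|e_1\|V(g)^{1/2}+\sum_{i\ge0}M_{h_i}(e)V_{h_i}(g)^{1/2}.$$
The lemma follows from Cauchy–Schwarz, since $\sum_ic_iV_{h_i}(g)\le3\kappa V(g)$ and $\kappa\ge1$. ∎

### A.2 Proofs of Lemmas 2 and 3

Apply Itô's formula along the forward Brownian motion. Conditionally on $D$ and $\overline X_{t+h}$, the increment $g_t-g_{t+h}$ is the sum of a drift term bounded by $h\|\partial_tg-\frac12\operatorname{Tr}\nabla^2g\|_\infty$ and a centred stochastic integral with quadratic variation $\int_t^{t+h}|\nabla g_r|^2dr$. For $0\le t\le t+h\le1$, this gives
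$$\mathbb E^D(g_t-g_{t+h})^2\le hJ(g)^2,\qquad \int_t^{t+h}\|\nabla g_r\|^2dr\le2\|g_t-g_{t+h}\|^2+2h^2J(g)^2. \tag{9}$$

For Lemma 2, write
$$\Delta V_\Delta(g)=\int_0^\Delta\|g_t\|^2dt+\int_{1-\Delta}^1\|g_t\|^2dt+\int_0^{1-\Delta}\|g_t-g_{t+\Delta}\|^2dt .$$
By (9), each of $\|g_0\|^2$ and $\|g_1\|^2$ is at most $2/\Delta$ times the corresponding boundary integral, plus $2\Delta J(g)^2$. Likewise, $\int_\Delta^{1-\Delta}\|\nabla g_t\|^2dt$ is at most $2/\Delta$ times the last integral, plus $2\Delta J(g)^2$. The rest of $G(g)^2$ is at most $2\Delta J(g)^2$. Finally, $\int_0^1\|g_t\|^2dt=V_1(g)/2$ and $V_\Delta+V_1\le3V$. Adding these bounds proves Lemma 2.

The same decomposition and (9) give $V_{D,h}(g)\le3J(g)^2$. In the lag-$h$ part of $\mathfrak b_D(v,g)$, times $t>1-h$ contribute at most $(1+J(v))V_{D,h}(g)^{1/2}$. For earlier times, split $g_t=(g_t-g_{t+h})+g_{t+h}$. By (9), the first part contributes at most $J(v)V_{D,h}(g)^{1/2}$. In the second part only the drift of $v$ survives the expectation, and it contributes at most $J(v)V_{D,1}(g)^{1/2}$. Averaging over $\pi$ and using $V_{D,1}\le3V_D$ proves Lemma 3. ∎

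## B Proofs of the lower bounds

This appendix proves Theorem 2 and Corollary 1. The data will come with a finitely valued latent variable $W$. The norm $\|\cdot\|_{c|W}$ is defined as in (2), except that $\mathbb E_t$ also conditions on $W$ and gradients are taken with $W$ fixed. Bounds (1), (3) and (4) apply to it by conditioning. The weights are admissible throughout.

A *bump* in an open interval $I\subseteq(0,1)$ is a smooth function $a(t)$ with compact support in $I$ that rises monotonically to one, equals one on a plateau $[t_1,t_2]$ with $t_1<t_2$, and then falls monotonically. The first lemma is where $\kappa$ enters.

**Lemma 4 (Small bumps).** *If $\kappa=\infty$, every $I$ contains bumps with arbitrarily small $\|a\|_c$. If $\kappa<\infty$, the interval $(0,1)$ contains a bump with $\|a\|_c^2\le C/\kappa$.*

The second lemma turns a bump into a value error that conceals a large change in the gradient.

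**Lemma 5 (Basic instance).** *There is a universal $\eta_1\in(0,1)$ with the following property. Given a bump $a$ in $I$ and $\eta>0$, there are a uniform sign $W$, data $X$, a bounded label $S$, and a function $A_t(x)$ such that, with $F_t=\mathbb E[S\mid\overline X_t]$ and $F_t^W=\mathbb E[S\mid W,\overline X_t]$:*

1. *$\mathbb ES=\mathbb EA_t=0$, $\mathbb ES^2\le4/3$, $\mathbb ES^4\le C$, $\|A_t\|\le3$, and $G(A)\le2$;*
2. *$\|A-F^W\|_{c|W}\le\|a\|_c+\eta$;*
3. *$\|A_t-F_t^W\|\le\eta$ for $t\notin I$, and $\int_{[0,1]\setminus I}\|\nabla A_t\|^2dt\le\eta^2$;*
4. *$G(A-F)\ge\eta_1$.*

*The functions $A$ and $F$ are smooth and bounded, and their derivatives have polynomial growth. With or without conditioning on $W$, the densities of $\overline X_t$ are smooth and positive, with Gaussian tails and scores of linear growth, uniformly in $t$.*

The third lemma makes $W$ available to the diffusion while keeping it from the learner.

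**Lemma 6 (Hiding the latent variable).** *Let $W$ be uniform on $\{\pm1\}^R$, let $Q\in[0,1]$, and let $X\in\mathbb R^{d_1}$ have smooth positive conditional densities given $W$. Put $f_t=\mathbb E[Q\mid\overline X_t]$ and $f_t^W=\mathbb E[Q\mid W,\overline X_t]$. Suppose*
$$\|v^0-f\|_c<\varepsilon,\qquad\|v^1-f^W\|_{c|W}<\varepsilon .$$
*For every $d\ge d_1+R$, there is a finite family of laws extending $(X,Q)$ to $\mathbb R^d\times[0,1]$, each with a smooth positive data density and with $\min_j\|v^j-f^*\|_c\le\varepsilon$. If $(n+1)^2\le2^{d-d_1-R}$, every learner satisfies, under one of these laws,*
$$\mathbb E\int_0^1\|\widehat y_t-\nabla f_t^*\|^2dt\ge\tfrac1{16}G(v^0-v^1)^2-\varepsilon^2 .$$

See Appendices B.1 to B.3 for the proofs. We first deduce the main results.

**Proof of Theorem 2.** We may assume $\varepsilon$ is small. The label in Lemma 5 has no universal bound, so we combine many instances.

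Fix $R$, put $\gamma=R^{-1/2}$, and choose disjoint open intervals $I_1,\dots,I_R$. By Lemma 4, each contains a bump of norm at most $\eta$. Take independent instances from Lemma 5, indexed by $l$, on separate coordinates, and let $W=(W_1,\dots,W_R)$. For $z\in\mathbb R^R$, write $\Pi(z)=\prod_l(1+\mathrm i\gamma z_l)$. With $\vartheta=\eta_1/320$, define
$$Q=\tfrac12+\vartheta\operatorname{clip}_{[-2,2]}\operatorname{Im}\Pi(S),\qquad v^0=\tfrac12+\vartheta\operatorname{Im}\Pi(F),\qquad v^1=\tfrac12+\vartheta\operatorname{Im}\Pi(A).$$

*Clipping.* The variable $|\Pi(S)|^2=\prod_l(1+\gamma^2S_l^2)$ has mean at most $e^{4/3}<4$. Its factors have second moments at most $1+C/R$ and variances at most $C/R^2$, so its variance is at most $C/R$. Clipping changes $\operatorname{Im}\Pi(S)$ by at most $(|\Pi(S)|^2-4)_+$, whose $L^2$ norm is therefore at most $C\gamma$.

By independence, the conditional means of $\Pi(S)$ are $\Pi(F)$ and $\Pi(F^W)$. Martingales have zero Bellman modulus, so (1) gives
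$$\|v^0-f\|_c\le C\gamma,\qquad\big\|\tfrac12+\vartheta\operatorname{Im}\Pi(F^W)-f^W\big\|_{c|W}\le C\gamma. \tag{10}$$

*Accuracy of $v^1$.* Let $e_l=A_l-F_l^W$. A product of at most $R$ independent factors $1+\mathrm i\gamma z_l$ with $\|z_l\|\le3$ has norm at most $e^{9/2}$. Replacing one factor at a time gives
$$\|\Pi(A_t)-\Pi(F_t^W)\|\le C\sum_l\|e_{l,t}\| .$$
Conditional expectations factor across instances. The same replacement therefore bounds the conditional Bellman modulus of $\Pi(A)$ by $C\sum_lM_h(e_l)$.

By the product rule, the gradient of $\Pi(A_t)-\Pi(F_t^W)$ in the coordinates of instance $l$ has norm at most
$$C\|\nabla e_{l,t}\|+C\|\nabla A_{l,t}\|\sum_{k\ne l}\|e_{k,t}\| .$$
On $I_l$ we have $\|e_{k,t}\|\le\eta$. Off $I_l$, the $\|e_{k,t}\|$ are bounded and $\|\nabla A_{l,t}\|^2$ integrates to at most $\eta^2$. Altogether,
$$\|\Pi(A)-\Pi(F^W)\|_{c|W}\le C_R\,\eta ,$$
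where $C_R$ depends only on $R$. Choose $R$ large and then $\eta$ small. Together with (10), this gives both hypotheses of Lemma 6.

*Separation.* The gradient of $v^1-v^0$ in instance $l$ is
$$\vartheta\gamma\Big[\nabla A_l\operatorname{Re}\prod_{k\ne l}(1+\mathrm i\gamma A_k)-\nabla F_l\operatorname{Re}\prod_{k\ne l}(1+\mathrm i\gamma F_k)\Big].$$
Both products have mean one and are independent of instance $l$. Jensen's inequality gives
$$G(v^1-v^0)^2\ge\vartheta^2\gamma^2\sum_lG(A_l-F_l)^2\ge\vartheta^2\eta_1^2 .$$

*Cutoff.* Multiply $v^0$ and $v^1$ by a smooth, compactly supported spatial cutoff that equals one on a large ball. This makes $J$ finite. By (4), polynomial growth and Gaussian tails, the changes in $\|\cdot\|_c$ and $\|\cdot\|_{c|W}$ vanish as the ball grows. We thus keep the hypotheses of Lemma 6, with $G(v^1-v^0)\ge\vartheta\eta_1/2$.

Lemma 6 now proves (i) and (ii), with $d_0=d_1+R$ and $\sqrt{\eta_0}=\vartheta\eta_1/10$.

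For the logarithmic gradient, note that $|f^*-\frac12|\le2\vartheta$. Hence $|2-1/f^*|\le16\vartheta$, and $G(f^*)\le2\vartheta$ by (1). So $\nabla\log f^*$ is within $32\vartheta^2=\sqrt{\eta_0}$ of $2\nabla f^*$ in $L^2(dt\otimes\mathbb P)$. Apply (ii) to the learner $\widehat y/2$ and use the triangle inequality. ∎

**Proof of Corollary 1.** For the upper bound, use Theorem 1 with $\Delta=\delta=1/n$. On the exceptional event, $G(\widehat f-f^*)\le J_0+1$. If $\kappa=\infty$, Theorem 2 excludes every finite factor, because its class does not depend on $n$.

If $\kappa<\infty$, apply Lemma 5 once, with the bump from Lemma 4 and $\eta=\kappa^{-1/2}$. Apply the map $z\mapsto\frac12+\vartheta z$ to $S$, $F$ and $A$, now with $\vartheta=1/(4\|S\|_\infty)$, and cut off as above. Lemma 6 applies with $\varepsilon^2=C\vartheta^2/\kappa$. For every $n$, it gives a law with risk at least $\vartheta^2\eta_1^2/64-\varepsilon^2$. Hence (5) forces $\alpha\ge\kappa/C-1$.

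For $s>1/2$, Theorem 1 applies with $\kappa=(1-2^{1-2s})^{-1}$. For $s\le1/2$, use $\|\cdot\|_{(s)}\le\|\cdot\|_{(1/2)}$ and Theorem 2. ∎

### B.1 Proof of Lemma 4

Let $\chi$ be smooth, even and nonincreasing in $|t|$, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Let $t_*$ be the midpoint of $I$, and choose $i_0\le i_1$ with $h_{i_0}<|I|/2$. Set
$$a=\frac1{\kappa'}\sum_{j=i_0}^{i_1}c_j\chi_j,\qquad \chi_j(t)=\chi\Big(\frac{t-t_*}{h_j}\Big),\qquad\kappa'=\sum_{j=i_0}^{i_1}c_j .$$
This is a bump. By (3), $M_{h_i}(\chi_j)\le C2^{-|i-j|/2}$. Admissibility gives $c_j/c_i\le(3/2)^{|i-j|}$, so
$$\frac{M_{h_i}(a)}{\sqrt{c_i}}\le\frac C{\kappa'}\sum_{j=i_0}^{i_1}\sqrt{c_j}\,(3/4)^{|i-j|/2}.$$
Young's convolution inequality bounds the sum of squares by $C/\kappa'$. Also $\|a\|_{\mathscr E}\le(\kappa')^{-1}\sum_jc_j\sqrt{2h_j}\le C/\sqrt{\kappa'}$. Thus $\|a\|_c^2\le C/\kappa'$.

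Let $i_1\to\infty$. If $\kappa=\infty$, then $\kappa'\to\infty$. Otherwise take $I=(0,1)$ and $i_0=2$. Since $c_0+c_1\le2$ and $c_2\ge4/9$, the limit of $\kappa'$ exceeds $\kappa/6$. ∎

### B.2 Proof of Lemma 5

**A code that opens at a chosen time.** Fix $\omega\ge1$ and $\tau\in(0,1)$, and put
$$\varphi(t)=\frac{1-t}{2-t},\qquad \varrho_t=e^{-\omega^2\varphi(t)/2},\qquad r=\lceil\varrho_\tau^{-2}\rceil,\qquad k_t=r\varrho_t^2 .$$
Encode a sign $\sigma$ by a block of $r$ independent coordinates, each with density $1+\frac\sigma2\sin\omega x$ relative to $N(0,1)$. Gaussian conditioning shows that, at time $t$, each coordinate has density $1+\sigma y_t(x)$ relative to $N(0,2-t)$, where
$$y_t(x)=\frac{\varrho_t}2\sin\frac{\omega x}{2-t}.$$
For a uniform sign, the posterior mean is $\mu_t=\tanh L_t$, with $L_t=\sum_{i\le r}\operatorname{artanh}y_t(x_i)$. It is a martingale, so $\iota(t):=\mathbb E\mu_t^2$ satisfies $\iota'(t)=\mathbb E|\nabla\mu_t|^2$.

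We have $\mathbb E\sqrt{1-\mu_t^2}=\big(\int\sqrt{1-y_t^2}\,dN(0,2-t)\big)^r$. Here $y_t^2\le\varrho_t^2/4$, and the Gaussian mean of $y_t^2$ is at least $\varrho_t^2/16$. These facts, and differentiation of $L_t$, give
$$\iota(t)\le k_t/4,\qquad 1-\iota(t)\le e^{-k_t/32},\qquad|\nabla\mu_t|\le\omega\sqrt{k_t}\,(1-\mu_t^2). \tag{11}$$
Since $\varphi'\le-1/4$, we have $k_t\ge e^{\omega^2(t-\tau)/4}$ for $t\ge\tau$ and $k_t\le2e^{-\omega^2(\tau-t)/4}$ for $t\le\tau$. Therefore
$$|\iota(t)-\mathbf 1\{t\ge\tau\}|\le Ce^{-\omega^2|t-\tau|/4},\qquad 0\le\iota'(t)\le C\omega^2e^{-\omega^2|t-\tau|/4}. \tag{12}$$

If the sign instead has mean $b\in[-1,1]$, the density of the block is multiplied by $1+b\mu_t$. The score gains the term $\nabla\log(1+b\mu_t)$, so
$$\mathbb E[\sigma\mid\text{block at time }t]=\frac{\mu_t+b}{1+b\mu_t},\qquad\text{and the drift of }\mu_t\text{ is }\ \frac{b\,|\nabla\mu_t|^2}{1+b\mu_t}. \tag{13}$$

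**The instance.** Write $a=a_\uparrow-a_\downarrow$, where $a_\uparrow$ equals $a$ up to $t_2$ and equals one afterwards. Then $a_\uparrow$ is a smooth distribution function, and $a_\downarrow$ vanishes on $[0,t_2]$.

Let $m\ge4$ and $\theta=m^{-1/2}$. Given the uniform sign $W$, draw independent signs $\sigma_1,\dots,\sigma_m$ with mean $\theta W$. The vector $X$ has $m+1$ blocks, independent given the signs and all with frequency $\omega$. Block 0 encodes $W$ with opening time $\tau_0=(t_1+t_2)/2$. Block $j\ge1$ encodes $\sigma_j$ with opening time $\tau_j$. Every sign is marginally uniform. Let $\mu_j$ and $\iota_j$ refer to block $j$, and define
$$S=\frac\theta{1-\theta^2}\sum_{j=1}^m(\sigma_j-\theta W),\qquad A=\theta\sum_{j=1}^m\mu_j-a_\downarrow\mu_0 .$$
The moment bounds on $S$ follow from conditional independence, and $\mathbb EA_t=0$. The regularity assertions follow from the explicit densities, because $|y_t|\le1/2$.

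We next choose the $\tau_j$. Let $\bar a(t)$ be the average of $\iota(t)$ over $\tau\sim da_\uparrow$. By (12), $\bar a\to a_\uparrow$ uniformly as $\omega\to\infty$, while $\bar a'$ stays bounded. Bound (3) and dominated convergence over $i$ then give $\|\bar a-a_\uparrow\|_c\to0$.

For fixed $\omega$, the code depends on $\tau$ only through the integer $r$, which takes finitely many values. We can therefore choose the $\tau_j$ so that
$$\bar a_m:=\frac1m\sum_{j=1}^m\iota_j\longrightarrow\bar a\quad\text{in }C^1\text{ as }m\to\infty .$$
Below we first take $\omega$ large and then $m$ large.

**Properties 1–3.** By (13), $F^W=\theta\sum_{j\ge1}\mu_j/(1+\theta W\mu_j)$. Hence
$$A-F^W=Wa+W(\bar a_m-a_\uparrow)+W\xi+a_\downarrow(W-\mu_0),\qquad \xi=\frac1m\sum_{j=1}^m\Big(\frac{\mu_j^2}{1+\theta W\mu_j}-\iota_j\Big).$$
We show that the last three terms are arbitrarily small, both in $\|\cdot\|_{c|W}$ and in $L^2$ uniformly in time. For $W(\bar a_m-a_\uparrow)$, this follows from the choice of the $\tau_j$ and (4).

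Given $W$, the process $F^W$ is a martingale. So (13) shows that $\xi$ has drift
$$\frac1m\sum_{j=1}^m\Big(\frac{|\nabla\mu_j|^2}{1+\theta W\mu_j}-\iota_j'\Big).$$
The denominators cancel the conditional density $1+\theta W\mu_j$. Thus $\xi$ and its drift are averages of conditionally independent centred terms, which are bounded for fixed $\omega$. Both are $O(m^{-1/2})$ in $L^2$, uniformly in time. Since the blocks use different coordinates, $G(\xi)^2\le C/m$. Now (4) applies.

The term $a_\downarrow(W-\mu_0)$ vanishes before $t_2$. For $t\ge t_2$, block 0 has $k_t\ge e^{\omega^2(t_2-\tau_0)/4}$. By (11) and (13), the mean squares of $W-\mu_0$, of its gradient and of its drift are at most
$$e^{-k_t/32},\qquad\omega^2k_te^{-k_t/32},\qquad4\omega^4k_t^2e^{-k_t/32}.$$
All three tend to zero uniformly as $\omega\to\infty$, and (4) applies again.

This proves property 2, the first half of property 3, and $\|A_t\|\le3$. Moreover,
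$$\|\nabla A_t\|^2=\bar a_m'(t)+a_\downarrow(t)^2\iota_0'(t).$$
This integrates to at most 2. Its integral outside $I$ is arbitrarily small, because $\bar a_m$ is uniformly close to $a_\uparrow$ and $\iota_0(t_2)$ is close to one.

**Property 4.** On the plateau, $A$ does not depend on block 0. Bayes' rule gives $\mathbb E[W\mid\overline X_t]=\tanh(L_0+\ell)$, where $L_0=\operatorname{artanh}\mu_0$ and $\ell=\sum_{j\ge1}\operatorname{artanh}(\theta\mu_j)$. Averaging $F^W$ over $W$ yields
$$F=\tfrac12(F^{+1}+F^{-1})-H\tanh(L_0+\ell),\qquad H=\frac1m\sum_{j=1}^m\frac{\mu_j^2}{1-\theta^2\mu_j^2}.$$
Since $\cosh(L_0+\ell)\le e^{|\ell|}\cosh L_0$, the gradient of $F$ in block 0 has length at least $He^{-2|\ell|}|\nabla\mu_0|$.

Given $W$, the summands of $\ell$ are independent and bounded by $2\theta$. They have mean zero when the sign is uniform, so their conditional means are at most $2\theta^2$ in absolute value. Thus $\mathbb E\ell^2\le8$ and $\mathbb P(|\ell|\le4)\ge1/2$.

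On the plateau we may assume $\bar a_m\ge7/8$. Markov's inequality for $1-m^{-1}\sum_j\mu_j^2$ then gives $\mathbb P(H\ge1/2)\ge3/4$. Consequently $\mathbb E[H^2e^{-4|\ell|}]\ge e^{-16}/16$.

Given $W$, block 0 is independent of the other blocks. The symmetry $x\mapsto-x$ gives $\mathbb E[|\nabla\mu_0|^2\mid W]=\iota_0'$. For large $\omega$, we conclude that
$$G(A-F)^2\ge\frac{e^{-16}}{16}\big(\iota_0(t_2)-\iota_0(t_1)\big)\ge\frac{e^{-16}}{32}=:\eta_1^2 .\qquad∎$$

### B.3 Proof of Lemma 6

Put $d_2=d-d_1$. Append to $X$ the block $\Lambda U+Z$, where $U\in\{\pm1\}^{d_2}$ is a tag, $Z$ is an independent standard Gaussian vector, and $\Lambda$ is large. The family consists of the following laws.

- Under $P_0$, the tag is uniform and independent of $(W,X,Q)$.
- For each map $T:\{\pm1\}^{d_2}\to\{\pm1\}^R$ with fibres of equal size, under $P_T$ the tag is uniform on $T^{-1}(W)$ given $(W,X,Q)$.

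**Approximation.** Under $P_0$, we have $f^*=f$, so $\|v^0-f^*\|_c<\varepsilon$.

Under $P_T$, the new block is independent of $(X,Q)$ given $W$. With $p_t(w)=\mathbb E_t\mathbf 1\{W=w\}$,
$$f_t^*=\sum_wp_t(w)f_t^w=\mathbb E_tf_t^W,\qquad\nabla f_t^*=\mathbb E_t\nabla f_t^W+\sum_wf_t^w\,\nabla p_t(w).$$
The Bellman residuals of $v^1$ are likewise conditional expectations of its residuals given $W$. Jensen's inequality yields
$$\|v^1-f^*\|_c\le\|v^1-f^W\|_{c|W}+\sum_wG(p(w)).$$
As $\Lambda\to\infty$, the signs of the noisy block at time zero equal $U$ with probability tending to one, and $U$ determines $W$. By (1), the last sum tends to zero. Fix $\Lambda$ so that $\|v^1-f^*\|_c\le\varepsilon$ for every $T$.

**Indistinguishability.** Consider the $n$ training points together with one test point. Draw them either under $P_0$, or under $P_T$ with a common uniformly random $T$.

In both experiments, given all the triples $(W,X,Q)$, the tags are distinct with probability at least $1-\binom{n+1}22^{R-d_2}\ge\frac12$. Their conditional law is invariant under permutations of $\{\pm1\}^{d_2}$. Both joint laws therefore dominate $\frac12P_{\rm ref}$, where $P_{\rm ref}$ has independent triples and, independently of them, a uniform tuple of distinct tags.

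Add the learner's randomness and the noising of the test point, which are the same in both experiments. Let $\mathcal R_0$ be the risk for estimating $\nabla v^0$ in the first experiment, and $\mathcal R_1$ the risk for estimating $\nabla v^1$ in the second. Then
$$\mathcal R_0+\mathcal R_1\ge\frac12\,\mathbb E_{\rm ref}\int_0^1\big(|\widehat y_t-\nabla v_t^0|^2+|\widehat y_t-\nabla v_t^1|^2\big)dt\ge\frac14G(v^0-v^1)^2 .$$
Under some law in the family, the risk for the corresponding $\nabla v^j$ is thus at least $G(v^0-v^1)^2/8$. The inequality
$$|\widehat y-\nabla f^*|^2\ge\tfrac12|\widehat y-\nabla v^j|^2-|\nabla v^j-\nabla f^*|^2$$
completes the proof. ∎

## C Proof of Proposition 1

Here $f^*=1/2$ and $\overline X_t\sim N(0,2-t)$. Let $\omega\to\infty$ through multiples of $2\pi$. We use that $\mathbb E\cos^2(k\overline X_t)\ge1/2$ for every $k$.

**Regression.** Let $\mathcal F$ be the segment from $v^0=\frac12+\omega^{-1}$ to $v^1=\frac12+\omega^{-2}\sin(\omega^2x)$. Then $\|v^0-f^*\|_{(s)}=\sqrt3/\omega$. The errors of the two endpoints are orthogonal in $L^2$, and that of $v^1$ is smaller. Least squares therefore puts weight at least $1/2$ on $v^1$. Since $G(v^1)^2\ge1/2$, the claim follows.

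**One-step TD.** Let
$$e=K\omega^{-1}\sin\omega t,\qquad g=\cos\omega t+\sin x,\qquad\mathcal F=\{f^*+e+\theta g:0\le\theta\le1\}.$$
Since $\mathbb E\sin\overline X_t=0$ and $e_1=0$, we have $\mathfrak B(e,g)\le-Ke^{-2\lambda}/2$. In $\mathfrak B(g,g)$, the cross terms vanish by symmetry. The term involving only time is bounded uniformly in $\omega$, by integration by parts, and the term involving only space does not depend on $\omega$.

Some $K=K(\lambda,\beta)$ therefore gives $\mathfrak B(e+g,g)\le0$ for all $\omega$. The endpoint $\theta=1$ is then the TD solution, and its squared gradient error is $G(\sin x)^2\ge1/2$. On the other hand, for $0<s<1$, bound (3) gives
$$\|e\|_{(s)}^2\le CK^2\sum_{i\ge0}h_i^{-2s}\min\{\omega^{-2},h_i^2\}=O(\omega^{2s-2})\longrightarrow0 .\qquad∎$$
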